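# Safe-Round-LQR: Gaussian Margins Give Sure Safety for the Linear Quadratic Regulator with Quantized Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated Gaussian policies enforce hard constraints in the linear quadratic regulator (LQR) when the admissible inputs form a convex set with interior. If the inputs are quantized, a safety margin must absorb the rounding error, and the usual margin is a worst-case $\ell_1$ norm. We show that a Gaussian margin suffices. Consider a known linear time-invariant plant whose input levels have gaps of at most one unit in each channel. Suppose that some stabilizing gain, driven by unit Gaussian input noise, places the stationary state-input pair in a symmetric convex set $Z$ with probability above $1/2$. Then every real-valued policy can be rounded causally so that the trajectory stays within $12Z$ of the unrounded one, at all times and for every disturbance. The constant does not depend on the dimension, the horizon or the mixing time. For controllable single-input plants, this determines the optimal rounding margin for $p$ quadratic constraints up to a factor $O(\sqrt{\log 3p})$. For such plants it also gives a data-rate theorem for equally spaced actuator levels. The number of levels needed to confine the state lies between $M$ and $13M$, where $M$ is the product of the moduli of the unstable eigenvalues, and two levels suffice in every dimension if $M\le1.0003$. Our controller uses the model, and we do not bound the time needed to compute it.

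## 1 Introduction

The LQR is the standard setting for asking whether a controller can be both optimal and safe. Sharma, Suttle and Sivaranjani [1] enforce hard constraints in it by truncating a Gaussian policy to a safe control set. They split the cost into a deterministic LQR cost and a noise term, which they call the price of safety. Their framework takes as given a safe control set that is convex and has positive volume at every state.

For relays, thrusters and power converters, this set is finite. The noise can then no longer be made small, since rounding is itself a source of noise. It is also unclear whether the safe control set can be kept nonempty along the trajectory. Variance analysis handles the cost, but it yields only chance constraints. Worst-case analysis yields hard constraints, but with margins that can be far larger. We ask whether the margin given by variance analysis can be enforced surely and forever.

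**Main Contributions.** For known linear time-invariant plants with state feedback, we show that it can, up to a universal constant.

- **From chance constraints to sure safety.** A symmetric convex set that holds the Gaussian closed loop with probability above $1/2$, at a single instant, holds the rounding error at all times once it is dilated by $12$ (Theorem 3.1). The commands being rounded may be adversarial.
- **Quantized LQR under hard constraints.** Any real-valued policy that respects such a margin can be rounded safely, with an explicit bound on the added cost (Theorem 3.2). The safe set need not be convex.
- **A converse.** For controllable single-input plants and $p$ quadratic constraints, an $\mathcal H_2$ problem gives the optimal rounding margin up to a factor $48\sqrt{\ln 3p}$ (Theorem 3.3).
- **A data-rate theorem for a fixed actuator.** For the same plants, the number of equally spaced levels needed to confine the state is determined up to a factor $13$ (Theorem 4.1).

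**Related Work. (i) Safe LQR.** Policy gradient methods solve the unconstrained problem [2]. Constrained versions usually assume a continuum of inputs [1, 3, 4]. Tube methods [5] absorb a bounded error in an invariant set of a linear gain, whose width is an $\ell_1$ norm of the impulse response.

**(ii) Quantized control.** Stabilization with a given quantizer is studied in [6, 7], and rounding of relaxed controls in [8]. Data-rate theorems [9, 10] identify $\log_2M$ bits per step as the threshold for stabilization, but they let the decoder apply arbitrary real inputs. For two fixed levels and plants with only unstable modes, the best general condition we know is $M\le2^{1/n}$, due to Hare and Sidorov [11]. It deteriorates with the state dimension $n$. The standard stability criterion for one-bit noise shaping is again an $\ell_1$ condition [12].

**(iii) Discrepancy.** Banaszczyk [13] and Banaszczyk and Szarek [14] turn Gaussian measure into rounding guarantees. Applied to a trajectory of length $T$, such results lose a factor $\sqrt{\log T}$. That factor is unavoidable when the vectors to be balanced arrive online [15].

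Lemma 7.1 adapts the method by which Guo, Fang and Lu [16] proved the Komlós conjecture, later simplified in [17]. The lifting, rearrangement and convexity steps are theirs, and we do not claim the use of a Dirichlet energy in place of total variation as new. For a static plant, Theorem 3.1(b) is the Komlós bound. We cite [16, 17] from memory and prove everything that we use from them.

Our contribution has two parts. We use the induction as a causal strategy against adversarial commands. We then verify its hypothesis on whole trajectories, by combining time invariance with the Gaussian correlation inequality [18].

## 2 Problem Formulation

We state the quantized problem and then introduce the Gaussian wrapper that sets the margin. Throughout, $|\cdot|$ is the Euclidean norm, $\mathbf e_i$ is a coordinate vector, and *symmetric* means symmetric about the origin.

### 2.1 LQR under Hard Constraints and Quantized Inputs

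Write $z=(x,u)\in\mathbb R^{n+m}$ and $\ell(z)=x^\top Qx+u^\top Ru$, with $Q\succeq0$ and $R\succ0$. We consider

$$
\begin{aligned}
\underset{\pi}{\text{minimize}}\quad & J(\pi)\\
\text{subject to}\quad & x_{t+1}=Ax_t+Bu_t+w_t,\\
& z_t\in\mathcal G,\qquad u_t\in\mathcal U_1\times\dots\times\mathcal U_m .
\end{aligned}\tag{1}
$$

The policy $\pi$ is causal and observes the state. The initial state and the disturbances are exogenous, with any law. The safe set $\mathcal G$ is arbitrary, and the constraints must hold surely. The cost is either discounted, $J=(1-\gamma)\,\mathbb E\sum_t\gamma^t\ell(z_t)$, or averaged, $J=\limsup_T\frac1T\mathbb E\sum_{t<T}\ell(z_t)$.

**Assumption 2.1.** Each $\mathcal U_i\subseteq\mathbb R$ is closed and meets every closed interval of length one.

Other gap sizes are handled by rescaling the inputs. The assumption covers integer levels, dead zones and forbidden bands. Amplitude limits, and hence finite alphabets, are imposed through $\mathcal G$.

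### 2.2 Stochastic Wrappers and Rounding Tubes

Fix a gain $K$ for which $A_K:=A+BK$ is Schur stable. Fix a lower triangular matrix $L$ with unit diagonal, for example $L=I$. As in [1], consider the Gaussian wrapper

$$u_t=Kx_t+L\eta_t,\qquad \eta_t\sim\mathcal N(0,I_m)\ \text{i.i.d.},\tag{2}$$

acting on the plant without disturbances. Its impulse response and stationary covariance are

$$\Phi_0=\begin{bmatrix}0\\L\end{bmatrix},\qquad \Phi_k=\begin{bmatrix}I\\K\end{bmatrix}A_K^{k-1}BL\quad(k\ge1),\qquad \Gamma=\sum_{k\ge0}\Phi_k\Phi_k^\top .$$

Let $\mathbf z\sim\mathcal N(0,\Gamma)$. With $P_K=Q+K^\top RK+A_K^\top P_KA_K$, the cost of the wrapper is

$$\Delta:=\mathbb E\,\ell(\mathbf z)=\operatorname{Tr}\big((R+B^\top P_KB)LL^\top\big).$$

This is the stationary analogue of the price of safety in [1]. The wrapper is used only for analysis and is never run on the plant.

**Definition 2.2** (Tube). A set $\mathcal T\subseteq\mathbb R^{n+m}$ is a *tube* if there are nonempty compact symmetric convex sets $\mathcal S_i\subset\mathbb R^{n+i}$, $0\le i\le m$, such that:

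1. for every $y\in\mathcal S_{i-1}$, the fiber $\{v:(y,v)\in\mathcal S_i\}$ is an interval of length at least one;
2. every $(x,u)\in\mathcal S_m$ lies in $\mathcal T$ and satisfies $Ax+Bu\in\mathcal S_0$.

A *relaxed policy* $\hat\pi$ is a causal policy with inputs in $\mathbb R^m$. Let $\hat z_t$ denote its trajectory. Algorithm 1 in Section 7.1 uses a tube to round its commands.

**Proposition 2.3.** *Suppose Assumption 2.1 holds and $\mathcal T$ is a tube. For every relaxed policy, initial state and disturbance sequence, Algorithm 1 is well defined, uses only admissible levels, and satisfies $z_t-\hat z_t\in\mathcal T$ for all $t$.*

*See proof in Section 7.1.* The problem is therefore to find small tubes.

## 3 Quantized Safe LQR

We first construct tubes and bound their cost. We then show that they are nearly the smallest possible for a single input.

### 3.1 Well-Posedness and Optimality Difference

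Let $\mathcal B:=\{(x,u):\|L^{-1}(u-Kx)\|_\infty\le4/3\}$.

**Theorem 3.1** (Gaussian Tubes). *Let $K$ and $L$ be as in Section 2.2.*

*(a) If $Z$ is closed, symmetric and convex, and $\mathbb P(\mathbf z\in Z)>1/2$, then $12Z\cap\mathcal B$ is a tube.*

*(b) If a matrix $C$ and a number $\nu>0$ satisfy $\sum_{k\ge0}|C\Phi_k\mathbf e_i|^2\le\nu^2$ for every input $i$, then $\{z:\|Cz\|_\infty\le6\nu\}\cap\mathcal B$ is a tube.*

*See proof in Section 7.3.* The hypothesis in (a) concerns a single time, and the Gaussian closed loop itself leaves every bounded set almost surely. The conclusion holds at all times. Part (b) is useful when there are many inputs, because it charges each input only for its own $\mathcal H_2$ norm.

**Theorem 3.2** (Optimality Difference). *Suppose Assumption 2.1 holds, and let $Z$ be closed, symmetric and convex with $\mathbb P(\mathbf z\in Z)\ge3/4$. Let $\hat\pi$ be any relaxed policy with $\hat z_t+12Z\subseteq\mathcal G$ surely, for all $t$. Then there is a policy $\pi$ that is feasible for (1) and satisfies*

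$$\sqrt{J(\pi)}\le\sqrt{J(\hat\pi)}+24\sqrt\Delta .$$

*See proof in Section 7.3.* The comparator ranges over all nonlinear, history-dependent policies that respect the margin. For fixed $L$, the ordinary LQR gain minimizes $\Delta$.

### 3.2 Optimality of the Margin

Let $m=1$ and $\mathcal U_1=\mathbb Z$, and fix matrices $C_1,\dots,C_p$. A *rounding rule* maps real commands $\hat u_t$ to integers $u_t$, causally and deterministically. Its error $\tilde z_t=(\tilde x_t,\tilde u_t)$ is given by $\tilde u_t=u_t-\hat u_t$, $\tilde x_{t+1}=A\tilde x_t+B\tilde u_t$ and $\tilde x_0=0$.

Let $\theta_*$ be the infimum of those $\theta$ for which some rule keeps $\tilde z_t$ uniformly bounded and $\max_j|C_j\tilde z_t|\le\theta$, for all times and all command sequences. Write $\Gamma_K$ for $\Gamma$, and set

$$\sigma_*^2:=\inf_{K\ \text{stabilizing}}\ \max_{j\le p}\ \operatorname{Tr}(C_j\Gamma_KC_j^\top).$$

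**Theorem 3.3** (Optimal Margin). *If $m=1$ and $(A,B)$ is controllable, then*

$$\tfrac12\,\sigma_*\le\theta_*\le24\sqrt{\ln(3p)}\;\sigma_* .$$

*The order $\sqrt{\log p}$ in the upper bound cannot be improved.*

*See proof in Section 7.3.* For $p=1$, the number $\sigma_*^2$ is the value of an LQR problem. A worst-case nonlinear control problem is thus solved up to a universal factor by linear quadratic theory.

## 4 Finite-Level Safe LQR

We now ask when finitely many levels admit any bounded safe set. Let $m=1$, and define

$$\mathcal L_q:=\Big\{-\tfrac{q-1}2,\,-\tfrac{q-3}2,\dots,\tfrac{q-1}2\Big\},\qquad M:=\prod_i\max\{1,|\lambda_i(A)|\}.$$

**Theorem 4.1** (Data Rate for a Fixed Actuator). *Let $m=1$, let $(A,B)$ be controllable, and let $q\ge2$.*

*(a) Suppose $q>\frac53+12\sqrt{M^2-1}$. Then there are $\vartheta<1$ and a compact symmetric convex set $\mathcal X$ with nonempty interior such that every $x\in\mathcal X$ admits $u\in\mathcal L_q$ with $Ax+Bu\in\vartheta\mathcal X$.*

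*(b) Suppose inputs in $\mathcal L_q$ can keep the undisturbed state bounded from a set of initial states of positive volume. Then $q\ge M$.*

*In particular, the least $q$ for which the conclusion of (a) holds lies in $[M,13M]$, and it equals $2$ if $M\le1.0003$.*

*See proof in Section 7.4.* Giving up the free decoder of [9, 10] therefore costs less than four bits, in every dimension. The set $\mathcal X$ stays invariant under disturbances in $(1-\vartheta)\mathcal X$. Its gauge is a convex barrier function whose safe control sets are finite and never empty.

**Corollary 4.2.** *Let $F$ be a real $n\times n$ matrix with spectral radius below one and $|\det F|\ge0.9997$. If $v$ is a cyclic vector for $F$, then the set $\{\sum_{k\ge0}\pm F^kv\}$ contains a neighborhood of the origin.*

*See proof in Section 7.4.* Hare and Sidorov [11] obtain nonempty interior when $|\det F|\ge2^{-1/n}$. The corollary gives a threshold independent of $n$.

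## 5 Example

We show by an analytic example that the tube controller must in general be nonlinear. *Linear error feedback* is the rule

$$u_t=\operatorname{round}\Big(\hat u_t+\sum_{k\ge1}S_k\,\eta_{t-k}\Big),$$

where $\eta_t$ is the rounding error made at time $t$. It includes rounding $\hat u_t+K\tilde x_t$ for any gain $K$.

Let $r\ge3$ be prime, and let $\psi$ be a multiplicative character modulo $r$ of order $r-1$. Put

$$\omega_j=\psi(j)e^{2\pi\mathrm ij/r}\quad(1\le j<r),\qquad \varrho=r^{1/(2r(r-1))}.$$

Let $(A,B)$ be a controllable single-input pair with eigenvalues $\varrho\omega_j$ and $\varrho\bar\omega_j$. Then $n=2(r-1)$ and $M=r^{1/r}$. These points come from Queffélec's work on Schäffer's problem [19].

**Proposition 5.1.** *For this plant, every linear error feedback that keeps $\tilde x_t$ bounded for all commands has worst-case deviation $\sup|u_t-\hat u_t|\ge\frac12\sqrt{n/2}$. Algorithm 1, with a suitable tube, keeps $\tilde x_t$ bounded and achieves $|u_t-\hat u_t|\le\frac43+6\sqrt{r^{2/r}-1}$.*

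*See proof in Section 7.4.* As $n$ grows, the first bound diverges and the second tends to $4/3$.

## 6 Conclusion

For known linear time-invariant plants, a Gaussian chance region becomes a sure rounding margin after a universal dilation. This gives safe control sets for quantized actuators, cost bounds against all relaxed policies that respect the margin, and a data-rate theorem for a fixed alphabet.

Three limitations remain. The tube is the limit of an explicit iteration, but we give no polynomial-time algorithm for it. Its construction uses $(A,B)$, so it is not model-free. Our converse results cover a single input only.

## 7 Appendix

We give the algorithm first, then the helper results, and then the proofs of the main statements.

### 7.1 Algorithm

**Algorithm 1 Safe-Round-LQR**

**Input:** a relaxed policy $\hat\pi$ and the sets $\mathcal S_0,\dots,\mathcal S_m$ of a tube.

Set $\tilde x_0=0$. For $t=0,1,\dots$:

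1. Observe $x_t$ and set $\hat x_t=x_t-\tilde x_t$. Obtain $\hat u_t$ by applying $\hat\pi$ to the history of $\hat x$.
2. For $i=1,\dots,m$, form the safe control set
$$H_{t,i}=\{v\in\mathcal U_i:(\tilde x_t,\tilde u_{t,1},\dots,\tilde u_{t,i-1},\,v-\hat u_{t,i})\in\mathcal S_i\}.$$
Choose $u_{t,i}\in H_{t,i}$ and set $\tilde u_{t,i}=u_{t,i}-\hat u_{t,i}$.
3. Apply $u_t$ and set $\tilde x_{t+1}=A\tilde x_t+B\tilde u_t$.

Any choice in step 2 is allowed. One may take the smallest element, or sample from a policy truncated to $H_{t,i}$ as in [1].

*Proof of Proposition 2.3.* We have $0\in\mathcal S_0$ by symmetry and convexity. Suppose $\tilde x_t\in\mathcal S_0$. Each fiber used in step 2 has length at least one, so each $H_{t,i}$ is nonempty by Assumption 2.1. Hence $\tilde z_t\in\mathcal S_m\subseteq\mathcal T$ and $\tilde x_{t+1}\in\mathcal S_0$. Finally, $\hat x_0=x_0$ and $\hat x_{t+1}=A\hat x_t+B\hat u_t+w_t$, so $\hat z_t$ is the trajectory of $\hat\pi$. ∎

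### 7.2 Common Calculations and Helper Results

For a bounded open set $\Omega\subset\mathbb R^N$ and weights $\alpha\in(0,\infty)^N$, define

$$\lambda_\alpha(\Omega):=\inf\Big\{\sum_k\alpha_k\|\partial_kf\|_2^2:\ f\text{ Lipschitz},\ f=0\text{ off }\Omega,\ \|f\|_2=1\Big\},$$

with $\lambda_\alpha(\emptyset)=\infty$. After a diagonal rescaling, this is the first Dirichlet eigenvalue of the Laplacian. We use the following published facts.

- **(F1)** [20] For nonempty bounded open convex sets and $\theta\in[0,1]$, $\lambda_\alpha((1-\theta)\Omega_0+\theta\Omega_1)\le(1-\theta)\lambda_\alpha(\Omega_0)+\theta\lambda_\alpha(\Omega_1)$.
- **(F2)** [22, Theorem 3.5] Symmetric decreasing rearrangement does not increase $L^2$ distances between nonnegative functions.
- **(F3)** [18, 21] If $X$ is a centered Gaussian vector and $Y,Y'$ are closed, symmetric and convex, then $\mathbb P(X\in Y\cap Y')\ge\mathbb P(X\in Y)\mathbb P(X\in Y')$. Also, $\mathbb P(X\in Y)\ge\mathbb P(X+\zeta\in Y)$ for every $\zeta$.
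- **(F4)** [23] An Ornstein–Uhlenbeck process killed on leaving an open set $O$ has a self-adjoint semigroup. Its Dirichlet form is the original form restricted to the closure of $C_c^\infty(O)$.

Put $\delta:=9/32$ and $|\alpha|_1:=\sum_k\alpha_k$. Call $\Omega$ *wide* if it is bounded, open, symmetric and convex, and

$$\lambda_\alpha(\Omega)\le\delta^2|\alpha|_1\quad\text{for all }\alpha\in(0,\infty)^N .$$

A wide set is nonempty and so contains the origin.

**Lemma 7.1** (Long Chords). *Fix $k\le N$, and let $l(y)$ be the length of $\{s\in(-\frac43,\frac43):y+s\mathbf e_k\in\Omega\}$. If $\Omega$ is wide, then so is $\mathsf T_k\Omega:=\{y:l(y)>1\}$.*

*Proof.* Put $a=4/3$ and $\Omega_s=\{y:l(y)>2s\}$ for $s\ge0$. The function $l$ is even, lower semicontinuous, and concave where it is positive. Hence each $\Omega_s$ is bounded, open, symmetric and convex, and $\Omega_{(1-\theta)s+\theta s'}\supseteq(1-\theta)\Omega_s+\theta\Omega_{s'}$.

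Fix $\alpha$. By (F1), the function $\Lambda(s):=\lambda_\alpha(\Omega_s)$ is convex and nondecreasing, with values in $(0,\infty]$. We must show that $\Lambda(\frac12)\le\delta^2|\alpha|_1$.

Let $f\ge0$ be admissible for $\Omega$, and put $D=\|\partial_kf\|_2$. Define $F(y,s)=f(y+s\mathbf e_k)\mathbf 1_{|s|<a}$, and let $F^*(y,\cdot)$ be the symmetric decreasing rearrangement of $F(y,\cdot)$. Then

$$\omega(s):=\frac1{2a}\int F^*(y,s)^2\,dy$$

is an even probability density that is nonincreasing in $|s|$.

*Energy.* For each $s$, the function $F^*(\cdot,s)$ is Lipschitz and vanishes off $\Omega_{|s|}$. Applying (F2) to difference quotients in $y$ gives $\iint(\partial_{y_j}F^*)^2\le2a\|\partial_jf\|_2^2$ for every $j$. Therefore

$$\sum_j\alpha_j\|\partial_jf\|_2^2\ \ge\ \int\Lambda(|s|)\,\omega(s)\,ds.\tag{3}$$

*Spread.* The layer cake formula gives $\int|s|\,g^*(s)\,ds=\frac14\iint\min\{g(s),g(s')\}\,ds\,ds'$ for $g\ge0$. Since $\|\partial_k(f^2)\|_1\le2D$, we also have

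$$\int\min\{f^2(y+s\mathbf e_k),f^2(y+s'\mathbf e_k)\}\,dy\ \ge\ 1-|s-s'|D .$$

The mean of $|s-s'|$ over $(-a,a)^2$ is $2a/3$. Hence

$$\bar s:=\int|s|\,\omega(s)\,ds\ \ge\ \frac a2-\frac{a^2}3D=\frac12-\frac{16}{27}(D-\delta).\tag{4}$$

*Nonemptiness.* Suppose $\Omega_{1/2}$ is empty. Then $\omega$ is supported in $[-\frac12,\frac12]$, so $\bar s\le\frac14$. By (4), $D\ge\delta+\frac{27}{64}$ for every admissible $f$. Thus $\lambda_{\alpha+\beta\mathbf e_k}(\Omega)\ge\beta(\delta+\frac{27}{64})^2$, which contradicts wideness for large $\beta$.

*Conclusion.* Since $l>1$ somewhere, $\Lambda$ is finite near $\frac12$ and has a subgradient $c\ge0$ there. By (3) and (4),

$$\sum_j\alpha_j\|\partial_jf\|_2^2\ \ge\ \Lambda(\tfrac12)-\frac{16c}{27}(D-\delta).$$

Add the inequality $\beta D^2\ge\beta\delta^2+2\beta\delta(D-\delta)$ with $\beta=8c/(27\delta)$. The terms in $D-\delta$ cancel. Taking the infimum over $f$ gives

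$$\Lambda(\tfrac12)+\beta\delta^2\le\lambda_{\alpha+\beta\mathbf e_k}(\Omega)\le\delta^2(|\alpha|_1+\beta).\qquad∎$$

**Lemma 7.2** (Interval Game). *For $k=1,\dots,N$ in turn, a player names a closed unit interval in $(-\frac43,\frac43)$, and an opponent picks $\eta_k$ in it. If $\Omega$ is wide, the player can force $\eta\in\Omega$.*

*Proof.* Let $\Omega^N=\Omega$ and $\Omega^{k-1}=\mathsf T_k\Omega^k$. All these sets are wide by Lemma 7.1, so $0\in\Omega^0$. Suppose $y=(\eta_1,\dots,\eta_{k-1},0,\dots,0)\in\Omega^{k-1}$. The numbers $s\in(-\frac43,\frac43)$ with $y+s\mathbf e_k\in\Omega^k$ form an interval of length greater than one. The player names a closed unit interval inside it. ∎

We verify wideness through an auxiliary diffusion, whose time $\tau$ is unrelated to the time $t$ of the plant. Fix $\alpha$ and $\varsigma>0$. Let $X_\tau$ be the stationary Ornstein–Uhlenbeck process with invariant law $\mathsf g=\mathcal N(0,\varsigma^2I_N)$ and Dirichlet form

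$$\mathcal E(f)=\sum_k\alpha_k\int(\partial_kf)^2\,d\mathsf g .$$

For a closed symmetric convex set $\mathcal C$, define the exit rate

$$\mathsf r(\mathcal C):=\limsup_{\tau\to\infty}\,-\frac1\tau\ln\mathbb P(X_s\in\mathcal C\ \text{for all }s\le\tau).$$

**Lemma 7.3** (Exit Rates). *The following hold.*

*(i) $\mathsf r(\mathcal C\cap\mathcal C')\le\mathsf r(\mathcal C)+\mathsf r(\mathcal C')$.*

*(ii) Let $\Psi$ be a linear map from $\mathbb R^N$ to a Euclidean space $V$, and let $Y\subseteq V$ be closed, symmetric and convex, with nonempty interior. Let $\chi:V\to[0,1]$ be Lipschitz and vanish off $Y$. For every $\zeta\in V$, the function $\chi_\zeta(\eta):=\chi(\Psi\eta+\zeta)$ satisfies*
$$\mathsf r(\Psi^{-1}Y)\,\|\chi_\zeta\|^2_{L^2(\mathsf g)}\le\mathcal E(\chi_\zeta).$$

*(iii) If $\Omega\supseteq\mathcal C$ is bounded and open, then $\lambda_\alpha(\Omega)\le\mathsf r(\mathcal C)+|\alpha|_1/(2\varsigma^2)$.*

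*Proof.* The process is centered Gaussian with continuous paths. The event of staying in a closed set is a decreasing limit of events involving finitely many times. Both inequalities in (F3) therefore apply to such events, and the first gives (i).

For (ii), assume $\chi_\zeta\not\equiv0$, and let $P_\tau$ be the semigroup killed on leaving $\{\chi_\zeta>0\}$. Inner products are in $L^2(\mathsf g)$. By the second inequality in (F3), the probability of staying in $\Psi^{-1}Y$ is at least $\langle1,P_\tau1\rangle$. By (F4) and Jensen's inequality for the spectral measure of $\chi_\zeta$,

$$\langle1,P_\tau1\rangle\ge\langle\chi_\zeta,P_\tau\chi_\zeta\rangle\ge\|\chi_\zeta\|^2\exp\big(-\tau\,\mathcal E(\chi_\zeta)/\|\chi_\zeta\|^2\big).$$

For (iii), let $\lambda'$ be the infimum of $\mathcal E(f)/\|f\|^2_{L^2(\mathsf g)}$ over $C_c^\infty(\Omega)$. By (F4), the probability of staying in $\Omega$ is at most $e^{-\tau\lambda'}$, so $\lambda'\le\mathsf r(\mathcal C)$. Let $\varphi$ be the density of $\mathsf g$. Integration by parts gives

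$$\int\big(\partial_k(f\sqrt\varphi)\big)^2\,d\eta=\int\Big[(\partial_kf)^2+\Big(\frac1{2\varsigma^2}-\frac{\eta_k^2}{4\varsigma^4}\Big)f^2\Big]d\mathsf g .$$

Hence $\lambda_\alpha(\Omega)\le\lambda'+|\alpha|_1/(2\varsigma^2)$. ∎

The last helper result passes to the infinite horizon. In the *$T$-step game*, the plant has no disturbance and starts at $x_0=0$. At each time, and for each channel in order, the player names a closed unit interval and the opponent picks the input in it.

**Lemma 7.4** (Infinite Horizon). *Let $\mathcal Z$ be compact, symmetric and convex. If, for every $T$, the player can force $z_0,\dots,z_{T-1}\in\mathcal Z$, then $\mathcal Z$ is a tube.*

*Proof.* Start with $\mathcal X^0=\mathbb R^n$. Given $\mathcal X^T$, set

$$\mathcal S_m^T=\{(x,u)\in\mathcal Z:Ax+Bu\in\mathcal X^T\}.$$

Let $\mathcal S_{i-1}^T$ consist of the points whose fiber in $\mathcal S_i^T$ has length at least one, and set $\mathcal X^{T+1}=\mathcal S_0^T$.

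The fiber length of a compact convex set is concave and upper semicontinuous on its projection. So the sets $\mathcal S_i^T$ are compact, symmetric and convex, and they decrease in $T$. By backward induction, every state from which the player can survive $T$ steps lies in $\mathcal X^T$. Thus $0\in\mathcal X^T$ for all $T$.

Put $\mathcal S_i=\bigcap_T\mathcal S_i^T$. Nested compact intervals of length at least one intersect in an interval of length at least one. Hence these sets satisfy Definition 2.2. ∎

### 7.3 Quantized Safe LQR

*Proof of Theorem 3.1.* Fix $T$, and parameterize the inputs by $u_t=Kx_t+L\eta_t$. Order the $N=mT$ coordinates $\eta_{t,i}$ by time and then by channel. Then

$$z_t(\eta)=\sum_{s=0}^t\Phi_{t-s}\,\eta_s ,$$

and the map $\eta\mapsto(z_t(\eta))_{t<T}$ is injective.

Since $L$ is lower triangular with unit diagonal, naming a unit interval for $\eta_{t,i}$ amounts to naming one for $u_{t,i}$. Moreover, $\|\eta_t\|_\infty\le\frac43$ means $z_t\in\mathcal B$. By Lemmas 7.2 and 7.4, it suffices to find, for each $T$, a wide set on which all $z_t(\eta)$ lie in a fixed compact symmetric convex subset of the claimed set.

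*Part (a).* After intersecting $Z$ with a large ball, we may assume that it is compact. We work in $V=\operatorname{range}\Gamma$, which contains the columns of every $\Phi_k$.

The set $\{\xi:\Gamma^{1/2}\xi\in Z\}$ contains the ball of radius $2/3$. Otherwise it would lie in a symmetric slab of half-width less than $2/3$, whose standard Gaussian measure is below $1/2$. So the gauge $\|\cdot\|_Z$ is finite on $V$, and $\xi\mapsto\|\Gamma^{1/2}\xi\|_Z$ is $\frac32$-Lipschitz.

On $V$, define

$$\chi(z)=\min\{1,(2-\|z\|_Z)_+\},\qquad W=\mathbb E\big[\nabla\chi(\mathbf z)\nabla\chi(\mathbf z)^\top\big].$$

The gradient vanishes almost everywhere on $Z$. Therefore

$$\operatorname{Tr}(W\Gamma)\le\tfrac94\,\mathbb P(\mathbf z\notin Z)\le\tfrac94\,\mathbb E\chi(\mathbf z)^2.\tag{5}$$

Fix $\alpha$, take $\varsigma=5.9$, and put $\mathcal C_t=\{\eta:z_t(\eta)\in2\varsigma Z\}$. Apply Lemma 7.3(ii) with $\Psi\eta=z_t(\eta)/\varsigma$ and $Y=2Z\cap V$. Then average over an independent shift

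$$\zeta\sim\mathcal N\Big(0,\ \sum_{k>t}\Phi_k\Phi_k^\top\Big).$$

For $\eta\sim\mathsf g$, the vector $\Psi\eta+\zeta$ has law $\mathcal N(0,\Gamma)$, *for every $t$*. Hence

$$\mathsf r(\mathcal C_t)\;\mathbb E\chi(\mathbf z)^2\ \le\ \frac1{\varsigma^2}\sum_{s\le t}\sum_{i=1}^m\alpha_{s,i}\,(\Phi_{t-s}\mathbf e_i)^\top W(\Phi_{t-s}\mathbf e_i).$$

The matrix $W$ does not depend on $t$. When we sum over $t<T$, the coefficient of each $\alpha_{s,i}/\varsigma^2$ is therefore at most

$$\sum_{k\ge0}(\Phi_k\mathbf e_i)^\top W(\Phi_k\mathbf e_i)\le\operatorname{Tr}(W\Gamma).$$

By (5) and Lemma 7.3(i),

$$\mathsf r\Big(\bigcap_{t<T}\mathcal C_t\Big)\le\frac{9}{4\varsigma^2}\,|\alpha|_1 .$$

The set $\Omega=\{\eta:\|z_t(\eta)\|_Z<12\text{ for all }t<T\}$ is bounded, open, symmetric and convex. It contains $\bigcap_t\mathcal C_t$ because $2\varsigma<12$. Lemma 7.3(iii) now gives

$$\lambda_\alpha(\Omega)\le\frac{11}{4\varsigma^2}|\alpha|_1\le\frac{81}{1024}|\alpha|_1=\delta^2|\alpha|_1 .$$

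So $\Omega$ is wide.

*Part (b).* Consider a slab $\{\eta:|c^\top z_t(\eta)|\le b\}$, and let $\varsigma$ be arbitrary. Apply Lemma 7.3(ii) with $\zeta=0$ and $\chi(y)=\cos(\pi y/2b)\mathbf 1_{|y|\le b}$.

For a centered Gaussian $y$, pairing $|y|$ with $b-|y|$ shows that $\mathbb E[\cos(\pi y/b)\mathbf 1_{|y|\le b}]\ge0$. Equivalently, $\mathbb E\chi'(y)^2\le\frac{\pi^2}{4b^2}\mathbb E\chi(y)^2$. The exit rate of the slab is thus at most

$$\frac{\pi^2}{4b^2}\sum_{s\le t}\sum_i\alpha_{s,i}\,(c^\top\Phi_{t-s}\mathbf e_i)^2 .$$

Use these slabs for every $t<T$ and every row of $C$, with $b=5.9\nu$. Add the slabs for every coordinate of $z_t$, with a large half-width $b'$. Let $\Omega$ be defined by $\|Cz_t\|_\infty<6\nu$ and $\|z_t\|_\infty<2b'$ for all $t<T$. Lemma 7.3(i) and (iii) give

$$\frac{\lambda_\alpha(\Omega)}{|\alpha|_1}\le\frac{\pi^2}{4(5.9)^2}+\frac{\pi^2\operatorname{Tr}\Gamma}{4b'^2}+\frac1{2\varsigma^2}.$$

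The first term is below $0.071$, and $\delta^2>0.079$. So $\Omega$ is wide for large $b'$ and $\varsigma$, which can be chosen independently of $T$. ∎

*Proof of Theorem 3.2.* Since $\Delta>0$, Markov's inequality gives $\mathbb P(\ell(\mathbf z)>4\Delta)<\frac14$. Hence $Z'=Z\cap\{\ell\le4\Delta\}$ has probability above $\frac12$, and $12Z'$ is a tube by Theorem 3.1(a).

Run Algorithm 1 with this tube. By Proposition 2.3, $z_t\in\hat z_t+12Z\subseteq\mathcal G$ and $\ell(z_t-\hat z_t)\le576\Delta$ for all $t$. The function $\sqrt\ell$ is a seminorm, so Minkowski's inequality gives the bound for either cost. ∎

*Proof of Theorem 3.3. Upper bound.* Let $\sigma>\sigma_*$, and choose $K$ with $\mathbb E|C_j\mathbf z|^2\le\sigma^2$ for all $j$. Diagonalizing the quadratic form gives $\mathbb E\exp(|C_j\mathbf z|^2/4\sigma^2)\le\sqrt2$. By a union bound, the set

$$Z=\Big\{z:\max_j|C_jz|\le2\sigma\sqrt{\ln 3p}\Big\}$$

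has probability at least $1-\sqrt2/3>\frac12$. Apply Theorem 3.1(a) and Proposition 2.3, and let $\sigma\downarrow\sigma_*$.

*Lower bound.* We first show that every convex combination $\bar\Gamma$ of matrices $\Gamma_K$ dominates some $\Gamma_{K'}$. Let $Y\succ0$ be the state block of $\bar\Gamma$, and write its input-state block as $K'Y$. Since $\bar\Gamma-\mathbf e_{n+1}\mathbf e_{n+1}^\top\succeq0$, a Schur complement gives

$$\bar\Gamma\succeq\begin{bmatrix}I\\K'\end{bmatrix}Y\begin{bmatrix}I\\K'\end{bmatrix}^\top+\mathbf e_{n+1}\mathbf e_{n+1}^\top .$$

Consequently $Y=[A\ B]\,\bar\Gamma\,[A\ B]^\top\succeq A_{K'}YA_{K'}^\top+BB^\top$. By controllability, $K'$ is stabilizing, and $\Gamma_{K'}\preceq\bar\Gamma$.

The vectors in $\mathbb R^p$ that dominate $(\operatorname{Tr}(C_j\Gamma_KC_j^\top))_j$ for some stabilizing $K$ therefore form a convex set. Separating it from $\{v:\max_jv_j<\sigma_*^2\}$ yields a probability vector $\mu$ such that $\Xi_0=\sum_j\mu_jC_j^\top C_j$ satisfies

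$$\operatorname{Tr}(\Xi_0\Gamma_K)\ge\sigma_*^2\quad\text{for every stabilizing }K .$$

Now fix a rule with margin $\theta$ and $|\tilde z_t|\le b$. For $\epsilon>0$, let $K$ and $P$ solve the LQR problem with stage cost $z^\top\Xi z$, where $\Xi=\Xi_0+\epsilon I$. Completing the square gives a number $\kappa>0$ with

$$z^\top\Xi z+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+\kappa\,(u-Kx)^2 .$$

Taking expectations under $\mathcal N(0,\Gamma_K)$ shows that $\kappa=\operatorname{Tr}(\Xi\Gamma_K)\ge\sigma_*^2$.

Feed the rule the commands $\hat u_t=\frac12-K\tilde x_t$. Then $\tilde u_t-K\tilde x_t=u_t-\frac12$ has modulus at least $\frac12$. Averaging the identity over time gives $\theta^2+\epsilon b^2\ge\sigma_*^2/4$. Let $\epsilon\to0$.

*Sharpness.* Let the state store the last $n$ inputs, and take the $p=2^n$ outputs $\pm x^{(1)}\pm\dots\pm x^{(n)}$. The gain $K=0$ shows that $\sigma_*\le\sqrt n$. The constant command $\frac12$ forces $\theta_*\ge n/2$. Hence $\theta_*\ge\frac12\sqrt{\log_2p}\;\sigma_*$. ∎

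### 7.4 Finite-Level Safe LQR and the Example

We use a standard pole placement. Suppose $m=1$, $(A,B)$ is controllable, and $A$ has no eigenvalue on the unit circle. Choose $K$ to move each unstable eigenvalue $\lambda$ to $1/\bar\lambda$ and to keep the others. The transfer function from $\eta$ to $u$ is $\det(\lambda I-A)/\det(\lambda I-A_K)$. It has modulus $M$ on the unit circle and equals $1$ at infinity. By Parseval's identity,

$$\sum_{k\ge0}(KA_K^kB)^2=M^2-1.\tag{6}$$

*Proof of Theorem 4.1. Part (a).* Choose $\vartheta<1$ close to $1$, so that $A/\vartheta$ has no eigenvalue on the unit circle and its product $M_\vartheta$ of unstable moduli is close to $M$. We can then choose $\nu>0$ with $\nu^2\ge M_\vartheta^2-1$ and $q>\frac53+12\nu$.

Apply (6) and Theorem 3.1(b) to the plant $(A/\vartheta,B/\vartheta)$, with output $Cz=Kx$. On the resulting tube,

$$|u|\le\tfrac43+6\nu<\tfrac{q+1}2 .$$

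Put $\mathcal X=\mathcal S_0$. For $x\in\mathcal X$, the fiber in $\mathcal S_1$ contains a point $u$ of $\frac{q-1}2+\mathbb Z$. The bound above forces $u\in\mathcal L_q$, and we have $Ax+Bu\in\vartheta\mathcal X$.

For each $x\in\mathcal X$, the span of $\mathcal X$ contains $Ax+Bu$ for a whole interval of values $u$. It therefore contains $B$ and is invariant under $A$. By controllability it is $\mathbb R^n$, so the symmetric convex set $\mathcal X$ has nonempty interior.

*Part (b).* We may assume $M>1$. Pass to the quotient by the generalized eigenspaces with $|\lambda|\le1$, and call the quotient pair $(A_+,B_+)$. The quotient states that can be kept bounded form the compact set

$$\mathcal V=\Big\{-\sum_{k\ge0}A_+^{-k-1}B_+u_k:\ u_k\in\mathcal L_q\Big\}.$$

By hypothesis, $\mathcal V$ has positive volume. Since $A_+\mathcal V$ is a union of $q$ translates of $\mathcal V$, we get $M=|\det A_+|\le q$.

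*Final claims.* By the Cauchy–Schwarz inequality, $\frac83+12\sqrt{M^2-1}\le13M$, so some integer $q\le13M$ satisfies (a). The value $q=2$ satisfies (a) when $M^2<1+1/1296$, which includes $M\le1.0003$. ∎

*Proof of Corollary 4.2.* Take $A=F^{-1}$ and $B=-2Av$. This pair is controllable, and $M=1/|\det F|$ satisfies $M^2<1+1/1296$. By Theorem 4.1(a), every $x$ in a neighborhood of the origin has a bounded trajectory with inputs $u_k=\pm\frac12$. Hence $x=-\sum_kA^{-k-1}Bu_k=\sum_k2u_kF^kv$. ∎

*Proof of Proposition 5.1.* The upper bound follows from (6), Theorem 3.1(b) and Proposition 2.3.

For the lower bound, put $S_0=1$, so that $\tilde u_t=\sum_kS_k\eta_{t-k}$. Suitable commands produce any error sequence in $(-\frac12,\frac12)$. The worst-case deviation is therefore $\frac12\sum_k|S_k|$, and we may assume that this sum is finite.

Consider a single nonzero error. By controllability, boundedness of $\tilde x_t$ forces $\sum_kS_k(\varrho\omega_j)^{-k}=0$ for every $j$.

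For $1\le k<r(r-1)$, the Gauss sum $\sum_j\omega_j^{-k}$ has modulus at most $\sqrt r$. For larger $k$ we have $\varrho^k\ge\sqrt r$. Thus $\varrho^{-k}\big|\sum_j\omega_j^{-k}\big|\le\sqrt r$ for all $k\ge1$. Summing the identities over $j$ gives

$$r-1\le\sqrt r\sum_{k\ge1}|S_k| .$$

Hence $\sum_{k\ge0}|S_k|\ge\sqrt r\ge\sqrt{n/2}$. ∎
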